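# A Short Proof of Root-$T$ Consistency for Log-Spline Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) of autocorrelated signals can be carried out by maximizing a Whittle likelihood in which the source spectra are fitted with splines and atoms. Lee, Shen and Truong introduced this estimator and stated that it recovers the unmixing matrix at rate $T^{-1/2}$. We give a short proof of their theorem, together with their consistency theorem and their rate for the spectra, and we make explicit the necessary conditions on the spectra and the knots. Convexity keeps the fitted splines in a fixed Sobolev ball, on which periodogram averages have error $O_P(T^{-1/2})$. Jensen's inequality then gives consistency, and one derivative along a plane rotation gives the rate. The innovations need only a finite variance, and the knots and atoms may be chosen from the data.

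## 1 Introduction

In ICA one observes $M$ linear mixtures of $M$ independent signals,
$$\mathbf X(t)=\mathbf A\mathbf S(t),\qquad t=0,\dots,T-1,$$
where $\mathbf A$ is unknown and invertible. The goal is the unmixing matrix $\mathbf W_0=\mathbf A^{-1}$, whose rows can be determined only up to order, sign and length.

Autocorrelated sources can be separated by their second moments. One approach jointly diagonalizes several autocovariance matrices [1, 2]. Another maximizes the Whittle likelihood, with source spectra that are prescribed [3] or parametric [4, 5]. Lee, Shen and Truong [6] combined the second approach with the log-spline spectral model of Kooperberg, Stone and Truong [7]. For the resulting estimator, cICA-LSP, they stated consistency, a nonparametric rate for the spectra, and the rate $T^{-1/2}$ for the unmixing matrix.

The argument in [6], the only one known to us, has six lemmas. It imports the rate theorem and two lemmas of [8], combines an exponential inequality with a covering of the parameter space, and analyzes a Hessian of growing dimension. It ends with the bound $O_P(K^2/T)$ for the squared error of the joint parameter, where $K$ is the order of the number of knots. The step from there to $T^{-1/2}$ is not written out.

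Our proof needs no covering, no Hessian and no earlier theory of log-spline estimation. Beyond elementary analysis and probability, it uses only Jackson's theorem for splines. The starting point is an idea of Bardet, Doukhan and León [9], who measure the error of the periodogram in the dual of a Sobolev space of order $s>1/2$. They apply it to parametric families that are assumed bounded in that space. The spline family is unbounded. Our main observation (Lemma 3) is that, under the growth condition on $K$ in [6], the *fitted* splines are nevertheless bounded.

The other ingredients are also known. Localization by convexity is standard for spline likelihoods [8, 10], and Jensen's inequality plays the same role here as in [6]. The first-order equations are of the type studied in [3], and we linearize them in the manner of [2]. The comparison with the periodogram of the innovations is classical [11, §10.3], as is the fact that scale-free statistics can do without fourth moments [12].

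Section 2 describes the model and the estimator. Section 3 states and proves the results, and Section 4 concludes.

## 2 Independent Component Analysis with Log-Spline Spectra

Let $r_k=2\pi k/T$ be the Fourier frequencies. For a $2\pi$-periodic function $h$, write
$$\langle h\rangle=\frac1T\sum_{k=0}^{T-1}h(r_k),\qquad \int h=\frac1{2\pi}\int_{-\pi}^{\pi}h(r)\,dr,\qquad \|h\|^2=\int|h|^2 .$$
The Euclidean and Frobenius norms are denoted by $|\cdot|$. We omit the factor $1/2\pi$ from spectra and periodograms, which shifts all log-spectra by the same constant.

### 2.1 Source Model

As in [6, §5], the sources are linear processes
$$S_j(t)=\sum_{k\in\mathbb Z}a_{j,k}Z_j(t-k),\qquad j=1,\dots,M,$$
driven by mutually independent i.i.d. sequences $Z_j$ with mean zero and finite variance. After rescaling, each $Z_j(t)$ and each $S_j(t)$ has variance one. Put
$$a_j(r)=\sum_k a_{j,k}e^{-ikr},\qquad f_j=|a_j|^2,\qquad \varphi_j=\log f_j,\qquad \mathbf F=\operatorname{diag}(f_1,\dots,f_M).$$
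Then $\int\mathbf F=\mathrm{Id}$.

### 2.2 The Estimator

Let $\mathbf d_X(r)=T^{-1/2}\sum_{t=0}^{T-1}\mathbf X(t)e^{-irt}$. The periodogram is $\mathbf I_X=\mathbf d_X\mathbf d_X^*$, and $\hat\Sigma_X$ is the sample covariance matrix with divisor $T$. The same notation is used for $\mathbf S$.

The $j$th log-spectrum is modeled as $g_j+b_j$. The *spline part* $g_j$ lies in the space $G_j$ of even, $2\pi$-periodic cubic splines with $n_j\ge1$ knots in $[0,\pi]$ and their reflections. Evenness expresses the boundary conditions of [6, 7]. The *atom part* $b_j$ is even and nonnegative, and it vanishes outside a symmetric set $E_j$ of Fourier frequencies. The knots and the sets $E_j$ may depend on the data.

Prewhitening restricts $\mathbf W$ to the matrices $\mathbf O\hat\Sigma_X^{-1/2}$ with $\mathbf O$ orthogonal, that is, to $\mathbf W\hat\Sigma_X\mathbf W^\top=\mathrm{Id}$. The determinant term of the Whittle likelihood is constant on this set. The cICA-LSP estimator $(\hat{\mathbf W},\hat g,\hat b)$ is therefore any minimizer, under these constraints, of
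$$\sum_{j=1}^M\big\langle (\mathbf W\mathbf I_X\mathbf W^\top)_{jj}\,e^{-g_j-b_j}+g_j+b_j\big\rangle. \tag{1}$$
The estimated log-spectrum $\hat\varphi_j=\hat g_j+\hat b_j$ equals $\hat g_j$ almost everywhere.

## 3 Consistency and Rate of Convergence

### 3.1 Statement of the Results

The first three conditions are those of [6]. They make the log-spectra smooth and bounded, and they limit the size of the model. Throughout, $C_0\ge1$ is a fixed constant.

**Condition 1.** For some $p>1/2$ and every $j$, $\sum_k|a_{j,k}||k|^p<\infty$.

**Condition 2.** Every $f_j$ is bounded away from zero.

**Condition 3.** We have $n_j\le C_0K$ and $\#E_j\le C_0K$, where $K=K_T\ge1$ is nonrandom and $K^2=o(T^{1-\epsilon})$ for some $\epsilon>0$.

The last condition records what is left implicit in [6]. Remark 1 explains why it has to be stated.

**Condition 4.** (a) The normalized spectra $f_1,\dots,f_M$ are distinct functions. (b) The gaps between consecutive knots of $G_j$ lie in $[1/(C_0n_j),\,C_0/n_j]$, and $n_j\to\infty$ in probability.

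Let $\mathcal N(\mathbf W)$ be $\mathbf W$ with each row scaled to unit length.

**Theorem 1.** *Under Conditions 1–4, the estimator exists with probability tending to one, and there are random signed permutation matrices $\mathbf P$ such that*
$$|\mathcal N(\mathbf P\hat{\mathbf W})-\mathcal N(\mathbf W_0)|=o_P(1).$$

**Corollary 1.** *Under the same conditions with $p\le4$, and with the components relabeled by $\mathbf P$,*
$$\|\hat\varphi_j-\varphi_j\|=O_P\big(\sqrt{K/T}+n_j^{-p}\big).$$
*When $n_j$ is of order $K$, this is $O_P(\sqrt{K/T}+K^{-p})$.*

**Theorem 2.** *Under Conditions 1–4,*
$$|\mathcal N(\mathbf P\hat{\mathbf W})-\mathcal N(\mathbf W_0)|=O_P(T^{-1/2}).$$

*Remarks.*

1. The theorems are false without Condition 4(a). Rotating two Gaussian sources with the same spectrum does not change their joint law, so no estimator is consistent. The knots also need a restriction, and 4(b) is the usual one. The term $K^{-p}$ presupposes gaps of order at most $1/K$. In the other direction, suppose that the knots crowd together so that some spline is positive at $\pm r_k$ and zero at all other Fourier frequencies. If $M\ge3$, the corresponding row of $\mathbf W$ can be chosen orthogonal to the real and imaginary parts of $\mathbf d_X(r_k)$. Subtracting multiples of that spline then sends (1) to $-\infty$.

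2. In [6], signs and order are fixed by the rule of [13]: the entry of largest modulus in each normalized row is positive, and the rows are sorted lexicographically. Suppose that $\mathcal N(\mathbf W_0)$ obeys this rule without ties, meaning that its first column has distinct entries and no row attains its largest modulus with both signs. By Theorem 1, the rule then selects $\mathbf P$ with probability tending to one, so both theorems hold for that representative. At a tie the rule is discontinuous, and the results must be read up to signed permutation, as above.

3. Condition 1 persists when $p$ is decreased, so we assume $p\le4$ in the proofs at no cost to the theorems. The restriction in the corollary reflects the fact that cubic splines do not in general approximate better than $n_j^{-4}$. For splines of degree $d$, the same proof covers $p\le d+1$.

### 3.2 Proofs

Lemma 1 treats approximation and Lemma 2 treats sampling error. Lemma 3 combines them to bound the fitted splines, after which the three results follow quickly. The positive constants $c,C$ may change from line to line. They depend only on $M$, the filters, $p$, $\epsilon$ and $C_0$.

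Put $q=\min(p,1)$. By Condition 3 we can fix $s$ so close to $1/2$ that
$$\tfrac12<s<q,\qquad K^{2s}=o(T^{1/2}). \tag{2}$$
For a continuous periodic function $h$ with Fourier coefficients $h_u$, define
$$[h]^2=\int_{\mathbb R}\frac{\|h(\cdot+x)-h\|^2}{|x|^{1+2s}}\,dx=c_s\sum_{u\in\mathbb Z}|u|^{2s}|h_u|^2,\qquad \|h\|_*=\|h\|_\infty+[h].$$
The second formula for $[h]^2$, with $0<c_s<\infty$, follows from Parseval's identity. The first gives $[gh]\le\|g\|_\infty[h]+\|h\|_\infty[g]$ and $[e^{-g}]\le e^{\|g\|_\infty}[g]$. Hence
$$\|gh\|_*\le\|g\|_*\|h\|_*,\qquad \|e^{-g}\|_*\le e^{\|g\|_*}. \tag{3}$$

#### 3.2.1 Bias

For a unit vector $w\in\mathbb R^M$, let $f_w=\sum_m w_m^2f_m$ and $\varphi_w=\log f_w$.

We use Jackson's theorem in the following form ([14]; see [15, Ch. 8] for periodic splines). Let $0\le m\le3$ and $0<\gamma\le1$. If $\varphi$ is periodic and $|\varphi^{(m)}(x)-\varphi^{(m)}(y)|\le L|x-y|^\gamma$, then on any periodic knot set with gaps at most $\Delta$ there is a periodic cubic spline $g$ with $\|g-\varphi\|_\infty\le CL\Delta^{m+\gamma}$.

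**Lemma 1.** *(a) Every $v\in G_j$ satisfies $\|v\|_*\le Cn_j^s\|v\|$.*

*(b) For each unit vector $w$ there is $g_j^w\in G_j$ with $\|g_j^w-\varphi_w\|_\infty\le Cn_j^{-p}$ and $\|g_j^w\|_*\le C$.*

*Proof.* Write $n=n_j$.

(a) Equivalence of norms on cubic polynomials, rescaled to each knot interval, gives $\|v\|_\infty\le Cn^{1/2}\|v\|$ and $\|v'\|\le Cn\|v\|$. Thus $\|v(\cdot+x)-v\|\le C\min(1,n|x|)\|v\|$, and integration in $x$ gives $[v]\le Cn^s\|v\|$.

(b) Write $p=m+\gamma$ with $m$ an integer and $0<\gamma\le1$. By Condition 1, each filter $a_l$ has a $\gamma$-Hölder $m$th derivative. By Condition 2 so does $\varphi_w$, uniformly in $w$. Let $g=g_j^w$ be the even part of its Jackson approximant, which satisfies the first bound.

Since $\varphi_w$ is $q$-Hölder, $g$ is within $Cn^{-q}$ of a constant on each knot interval. Equivalence of norms then gives $\|g'\|_\infty\le Cn^{1-q}$. Using this for $|x|\le1/n$ and the first bound otherwise, we get $|g(r+x)-g(r)|\le C\min(1,|x|^q)$. As $q>s$, the second bound follows. ∎

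#### 3.2.2 Variance

We first express (1) in terms of the sources. Let $\mathbf D$ be the nonnegative diagonal matrix with $D_{jj}^2=T^{-1}\sum_{t=0}^{T-1}Z_j(t)^2$. It tends to $\mathrm{Id}$ by the law of large numbers. Put
$$\mathbf B=(\mathbf D^{-1}\hat\Sigma_S\mathbf D^{-1})^{-1/2}\mathbf D^{-1},\qquad \mathbf I=\mathbf B\mathbf I_S\mathbf B^\top .$$
Since $\mathbf B\hat\Sigma_S\mathbf B^\top=\mathrm{Id}$, the matrices allowed in (1) are exactly $\mathbf W=\mathbf V\mathbf B\mathbf W_0$ with $\mathbf V$ orthogonal. If $\mathbf V$ has rows $v_j^\top$, then (1) equals $\sum_j\ell(v_j,g_j,b_j)$, where
$$\ell(w,g,b)=\big\langle w^\top\mathbf I w\,e^{-g-b}+g+b\big\rangle .$$

A *mask* is a function $\theta$ from the Fourier frequencies to $[0,1]$ that equals one at all but at most $C_0K$ of them. For every atom part $b$, the function $e^{-b}$ is a mask.

**Lemma 2.** *The matrix $\mathbf B$ is defined with probability tending to one, and $\mathbf B=\mathbf D^{-1}+O_P(T^{-1/2})$. For $\nu\in\{1,K\}$ there are random variables $\xi_\nu=O_P(\sqrt{\nu/T})$ such that*
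$$\Big|\langle\theta\,\mathbf I h\rangle-\int\mathbf Fh\Big|+\Big|\langle h\rangle-\int h\Big|\le\xi_\nu\big(\|h\|+\nu^{-s}[h]\big)$$
*simultaneously for all masks $\theta$ and all $h$ with $\|h\|_*<\infty$.*

The theorems use only $\nu=1$. The case $\nu=K$ is for the corollary.

*Proof.* Let $z_j(r)=T^{-1/2}\sum_{t=0}^{T-1}Z_j(t)e^{-irt}$, let $\mathbf y=(a_jz_j)_{j\le M}$, and let $\mathbf J=\mathbf y\mathbf y^*$. We bound the three terms of
$$\theta\mathbf I_S-\mathbf D^2\mathbf F=\theta(\mathbf I_S-\mathbf J)-(1-\theta)\mathbf J+(\mathbf J-\mathbf D^2\mathbf F). \tag{4}$$

*First term.* At the Fourier frequencies, $y_j$ is the transform of the circular convolution $S_j^\circ(t)=\sum_k a_{j,k}Z_j((t-k)\bmod T)$. For a given $k$, reduction modulo $T$ changes $t-k$ for at most $|k|$ values of $t\in\{0,\dots,T-1\}$. By Minkowski's inequality,
$$\Big(\mathsf E\sum_{t=0}^{T-1}|S_j(t)-S_j^\circ(t)|^2\Big)^{1/2}\le\sum_k|a_{j,k}|\sqrt{2|k|}\le C .$$
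Parseval's identity gives $\mathsf E\langle|\mathbf d_S-\mathbf y|^2\rangle\le C/T$ and $\mathsf E\langle|\mathbf d_S|^2\rangle=M$. By Cauchy–Schwarz, $\mathsf E\langle|\mathbf I_S-\mathbf J|\rangle\le CT^{-1/2}$.

*Second term.* Replace each $Z_j(t)$, $0\le t<T$, by zero if it exceeds $\sqrt T$ in modulus. With probability tending to one this changes nothing, because $T\Pr(Z_j(0)^2>T)\to0$. After the replacement, each of $\pm\operatorname{Re}z_j(r_k)$ and $\pm\operatorname{Im}z_j(r_k)$ is a sum of $T$ independent terms $x_t$ with $|x_t|\le1$, $|\mathsf Ex_t|\le1/T$ and $\mathsf Ex_t^2\le1/T$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathsf E\exp(\sum_tx_t)\le e^2$. Markov's inequality and a union bound give $\max_k|z_j(r_k)|=O_P(\log T)$. By Condition 3,
$$\sup_\theta\big\langle(1-\theta)|\mathbf J|\big\rangle=O_P(KT^{-1}\log^2T)=o_P(T^{-1/2}).$$

*Third term.* For $u\in\mathbb Z$, the $(j,l)$ entry of $\langle(\mathbf J-\mathbf D^2\mathbf F)e^{iur}\rangle$ is
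$$\frac1T\sum_{t,t':\,(j,t)\ne(l,t')}Z_j(t)Z_l(t')\,\big\langle a_j\bar a_l\,e^{i(u-t+t')r}\big\rangle .$$
The products $Z_j(t)Z_l(t')$ are orthonormal, except that each occurs twice when $j=l$. By Parseval's identity in $t'$, the entry has second moment at most $2\langle f_jf_l\rangle/T$.

Together, these bounds show that for all $\theta$ and $u$,
$$\big|\langle(\theta\mathbf I_S-\mathbf D^2\mathbf F)e^{iur}\rangle\big|\le\eta+\zeta_u,\qquad \eta=O_P(T^{-1/2}),\quad \mathsf E\zeta_u^2\le C/T,$$
where $\eta$ depends on neither $\theta$ nor $u$, and $\zeta_u$ does not depend on $\theta$.

*Summation over $u$.* Put $\rho_u=1+|u/\nu|^{2s}$ and $N(h)=\|h\|+\nu^{-s}[h]$. Then $\sum\rho_u|h_u|^2\le CN(h)^2$, and $\sum\rho_u^{-1}\le C\nu$ because $s>1/2$. Hence $\sum|h_u|\le C\sqrt\nu\,N(h)$, so the Fourier series of $h$ converges absolutely and $\|h\|_*\le C\nu^sN(h)$. By Cauchy–Schwarz,
$$\big|\langle(\theta\mathbf I_S-\mathbf D^2\mathbf F)h\rangle\big|\le CN(h)\Big(\sum_u\frac{(\eta+\zeta_u)^2}{\rho_u}\Big)^{1/2}.$$
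The last factor is $O_P(\sqrt{\nu/T})$ and involves neither $h$ nor $\theta$.

Next, Cauchy–Schwarz gives
$$\Big|\langle h\rangle-\int h\Big|=\Big|\sum_{m\ne0}h_{mT}\Big|\le CT^{-s}[h].$$
Apply this to $h$ and to $f_jh$. By (3), both errors are at most $C(\nu/T)^sN(h)$, which is at most $C\sqrt{\nu/T}\,N(h)$. This bounds the second term in the lemma. It also shows that, uniformly in $h$ and $\theta$,
$$\Big|\langle\theta\mathbf I_Sh\rangle-\mathbf D\Big(\int\mathbf Fh\Big)\mathbf D\Big|\le O_P\big(\sqrt{\nu/T}\big)N(h). \tag{5}$$

Finally, take $\nu=1$, $h=1$, and the mask that removes only the frequency zero. Then (5) reads $\hat\Sigma_S=\mathbf D^2+O_P(T^{-1/2})$, so $\mathbf B\mathbf D=\mathrm{Id}+O_P(T^{-1/2})$. Multiplying the matrix in (5) by $\mathbf B$ on the left and $\mathbf B^\top$ on the right completes the proof. ∎

#### 3.2.3 Consistency

Let $\psi(x)=e^{-x}-1+x\ge0$. This function is comparable to $x^2$ on bounded sets and grows at least linearly, so
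$$x^2\le C(1+|x|)\,\psi(x),\qquad x\in\mathbb R. \tag{6}$$
We have $f_we^{-g}+g=1+\varphi_w+\psi(g-\varphi_w)$. Lemma 2 with $\theta=e^{-b}$, together with (3), therefore gives
$$\Big|\ell(w,g,b)-\langle b\rangle-1-\int\varphi_w-\int\psi(g-\varphi_w)\Big|\le2\xi_1e^{\|g\|_*} \tag{7}$$
for all unit vectors $w$, splines $g$ and atom parts $b$.

**Lemma 3.** *There is a constant $R_0$ such that, with probability tending to one, the following holds for all $j$, all unit vectors $w$, all atom parts $b$ and all $g\in G_j$:*
$$\ell(w,g,b)\le\ell(w,g_j^w,b)\quad\Longrightarrow\quad\|g\|_*\le R_0 .$$

*Proof.* Let $R\ge1$ be a constant; the constants $C$ below do not depend on it. By (2), the event $\xi_1e^R\le K^{-2s}$ has probability tending to one. On this event, suppose that $g$ satisfies the hypothesis and that $\|g-g_j^w\|_*\ge R$. The function $\ell(w,\cdot,b)$ is convex, so after moving $g$ toward $g_j^w$ we may assume $\|g-g_j^w\|_*=R$.

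Apply (7) to $g$ and to $g_j^w$. By Lemma 1(b) and $n_j\le C_0K$,
$$\int\psi(g-\varphi_w)\le\int\psi(g_j^w-\varphi_w)+C\xi_1e^R\le Cn_j^{-2s}.$$
Since $\|g-\varphi_w\|_\infty\le CR$, inequality (6) gives $\|g-\varphi_w\|\le C\sqrt R\,n_j^{-s}$. Lemma 1 now yields
$$R=\|g-g_j^w\|_*\le Cn_j^s\|g-g_j^w\|\le C\sqrt R .$$
This is impossible if $R$ was chosen large enough. Hence $\|g\|_*\le R+\|g_j^w\|_*\le R+C$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 3. Replacing a spline with $\|g_j\|_*>R_0$ by $g_j^{v_j}$ strictly lowers (1), so the minimization can be confined to $\|g_j\|_*\le R_0$. There $\ell\ge\langle b_j\rangle-R_0$, so the nonnegative atom parts can also be confined to a compact set. Thus a minimizer exists, and every minimizer has $\|\hat g_j\|_*\le R_0$.

Write $\hat{\mathbf W}=\hat{\mathbf V}\mathbf B\mathbf W_0$. Compare the minimizer with the choice $\mathbf V=\mathrm{Id}$, $g_j=g_j^{e_j}$, $b_j=0$, where $e_j$ is the $j$th coordinate vector. From (7) and $\hat b_j\ge0$,
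$$\Gamma(\hat{\mathbf V})+\sum_j\int\psi(\hat g_j-\varphi_{\hat v_j})\le C\xi_1+C\sum_jn_j^{-2p}=o_P(1), \tag{8}$$
where
$$\Gamma(\mathbf V)=\sum_j\int(\varphi_{v_j}-\varphi_j)=\sum_j\int\Big(\log\sum_mV_{jm}^2f_m-\sum_mV_{jm}^2\log f_m\Big).$$
The second expression holds because the columns of $\mathbf V$ have unit length.

The rows also have unit length, so each integrand is nonnegative by Jensen's inequality. The $j$th integrand vanishes identically only if all the $f_m$ with $V_{jm}\ne0$ coincide. By Condition 4(a), $\Gamma$ therefore vanishes only at signed permutation matrices. As $\Gamma$ is continuous on the compact orthogonal group, (8) gives signed permutations $\mathbf P$ with $\mathbf P\hat{\mathbf V}\to\mathrm{Id}$ in probability. Since also $\mathbf B\to\mathrm{Id}$, we obtain $\mathbf P\hat{\mathbf W}\to\mathbf W_0$, and the theorem follows. ∎

From now on we absorb $\mathbf P$ into $\hat{\mathbf V}$ and $\hat{\mathbf W}$, and relabel the splines and atoms accordingly. Then (6) and (8) give
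$$\hat{\mathbf V}=\mathrm{Id}+o_P(1),\qquad\|\hat g_j-\varphi_j\|=o_P(1). \tag{9}$$

#### 3.2.4 Rates

*Proof of Theorem 2.* Let $\mathbf H_j=\operatorname{Re}\langle\mathbf Ie^{-\hat g_j-\hat b_j}\rangle$. The matrix $\hat{\mathbf V}$ minimizes $\sum_jv_j^\top\mathbf H_jv_j$ over the orthogonal group. Fix $j\ne l$, rotate rows $j$ and $l$ in their plane, and differentiate at angle zero. This gives
$$\hat v_j^\top(\mathbf H_j-\mathbf H_l)\hat v_l=0 .$$
By Lemmas 2 and 3, $\mathbf H_j-\mathbf H_l$ is within $C\xi_1$ of the diagonal matrix with the bounded entries
$$\mu_m=\int f_m\big(e^{-\hat g_j}-e^{-\hat g_l}\big),\qquad m=1,\dots,M.$$
Subtracting $\mu_j\hat v_j^\top\hat v_l=0$, we get
$$\Big|\sum_{m\ne j}\hat V_{jm}\hat V_{lm}(\mu_m-\mu_j)\Big|\le C\xi_1 .$$

Let $\delta$ be the largest modulus of an off-diagonal entry of $\hat{\mathbf V}$. The terms with $m\ne l$ are at most $C\delta^2$ in modulus. The term $m=l$ is $\hat V_{jl}$ times $\hat V_{ll}(\mu_l-\mu_j)$. By (9) and Condition 4(a),
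$$\hat V_{ll}(\mu_l-\mu_j)\ \xrightarrow{P}\ \int\frac{(f_l-f_j)^2}{f_jf_l}>0 .$$
Taking the maximum over $j\ne l$, we find $\delta\le C(\xi_1+\delta^2)$ with probability tending to one. Since $\delta=o_P(1)$, it follows that $\delta=O_P(T^{-1/2})$.

The rows of $\hat{\mathbf V}$ have unit length, so (9) now gives $\hat{\mathbf V}=\mathrm{Id}+O_P(T^{-1/2})$. By Lemma 2,
$$\hat{\mathbf W}=\mathbf D^{-1}\mathbf W_0+O_P(T^{-1/2}). \tag{10}$$
The map $\mathcal N$ is Lipschitz near $\mathbf W_0$, and $\mathcal N(\mathbf D^{-1}\mathbf W_0)=\mathcal N(\mathbf W_0)$. This proves the theorem. ∎

*Proof of Corollary 1.* Put $w=\hat v_j$, $y=\hat g_j-\varphi_w$ and $v=\hat g_j-g_j^w\in G_j$. On the event of Lemma 3 we have $\|y\|_\infty\le C$, and Lemma 1(b) gives $\|y-v\|\le Cn_j^{-p}$. Differentiating $\ell(w,\cdot,\hat b_j)$ at $\hat g_j$ in the direction $v$ gives
$$\big\langle e^{-\hat b_j}\,w^\top\mathbf Iw\,e^{-\hat g_j}v\big\rangle=\langle v\rangle .$$
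By (3) and Lemma 1(a), both $h=v$ and $h=e^{-\hat g_j}v$ satisfy $\|h\|+K^{-s}[h]\le C\|v\|$. Lemma 2 with $\nu=K$ therefore yields $|\int(1-e^{-y})v|\le C\xi_K\|v\|$. As $y$ is bounded,
$$c\|y\|^2\le\int(1-e^{-y})y\le C\xi_K\big(\|y\|+n_j^{-p}\big)+Cn_j^{-p}\|y\| .$$
Hence $\|y\|\le C(\xi_K+n_j^{-p})$. Finally, $\|\varphi_w-\varphi_j\|\le C|w-e_j|=O_P(T^{-1/2})$ by the preceding proof. ∎

*Remarks.*

4. If the innovations have finite fourth moments, then $\mathbf D=\mathrm{Id}+O_P(T^{-1/2})$, and (10) gives the rate without normalizing the rows. In that case Corollary 1 also holds when the sources are scaled by unit rows of the unmixing matrix instead of unit variances.

5. The assumption $n_j\to\infty$ was used only to make the right side of (8) small. Suppose that the model is selected by minimizing (1) plus a BIC penalty, which is $O(KT^{-1}\log T)$, over candidates obeying Condition 3 and the spacing bounds. It then suffices that one sequence of candidates has $\min_jn_j\to\infty$, since that sequence can serve for the comparison in (8).

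## 4 Conclusion

The consistency and rates stated for cICA-LSP in [6] follow from one uniform bound on periodogram averages and one application of convexity. The assumptions $p>1/2$ and $K^2=o(T^{1-\epsilon})$ leave room for a Sobolev exponent $s>1/2$ at which the fitted splines stay bounded. After that, the estimation of the unmixing matrix is a finite-dimensional problem. As in [6, §5], the results concern the maximizer of the likelihood and sources that are linear processes. The fitted model may contain atoms, but sources with true spectral lines lie outside these hypotheses.
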